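\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}

\title{\bf Generalization Bounds for Sparse Random Feature Expansions
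without Sparsity or Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse random feature expansions learn high-dimensional functions from few
samples by $\ell_1$-minimization. Their guarantees assume that the target has
a sparse or summable representation. We prove that for bounded low order
functions this assumption holds automatically, even when the inputs are
strongly dependent. Let the inputs follow any log-concave distribution on the
cube, or a Gaussian distribution with any correlations. Then every bounded
Lipschitz function of order $q$ is close in mean square to a Fourier expansion
of order $q$ whose length and $\ell_1$-norm depend neither on the dimension $d$
nor on the distribution. Consequently, basis pursuit with sparse random
features learns every such function from $O(\log d)$ samples, with no knowledge
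of the distribution and no conditioning assumption. For bounded polynomials and
accuracy $\epsilon$, it suffices up to logarithmic factors to use
$\epsilon^{-2}$ variables, or an $\ell_1$-norm of $\epsilon^{-(q-1)}$, and both
exponents are optimal. This carries the theorems of
Dinur--Friedgut--Kindler--O'Donnell and Eskenazis--Ivanisvili from independent
inputs to all log-concave inputs on the cube. We also show that the sparsity
statement fails for a mixture of two Gaussians.
\end{abstract}

\section{Introduction}

Methods for approximating a function of many variables from scarce data usually
appeal to the \emph{sparsity-of-effects} principle. The principle makes two
claims. The first is that the response has \emph{low order}, so that each
interaction involves at most $q$ of the $d$ inputs. The second is that the
response is \emph{sparse}, so that few of the roughly $d^q$ possible
interactions matter. The first claim can often be justified from the model at
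hand. The second is what reduces the number of samples from a power of $d$ to
$\log d$, and it is normally taken on trust.

Hashemi, Schaeffer, Shi, Topcu, Tran and Ward \cite{HSSTTW} built the
\emph{sparse random feature expansion} (SRFE) on this principle. The method
draws random Fourier features \cite{RR} with $q$-sparse weights and selects the
coefficients by basis pursuit. Their generalization bound for low order
functions concerns isotropic Gaussian inputs. The target is an average of terms
with controlled Fourier transforms on disjoint groups of variables, and the
bound contains the factor $1+N^{1/2}m^{-1/4}$, where $N\geq\binom dq$ counts
features and $m$ counts samples. Later work sharpened the conditioning
estimates for the feature matrix \cite{CS,CSW} and developed adaptive sampling
\cite{ACW}. The experiments in \cite{HSSTTW} suggest an advantage that these
results do not explain. A polynomial chaos expansion needs a basis adapted to
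the input distribution, while the SRFE stayed accurate when the distribution
was changed.

In this work, we show that the second half of the principle follows from the
first. If a low order function is bounded and Lipschitz, then it is close to a
sparse Fourier expansion of the same order. This holds uniformly over all
log-concave distributions on the cube, such as the uniform distribution on a
convex set of feasible designs, and over Gaussians with arbitrary correlations.
The SRFE, run without modification, finds an accurate expansion from
$O(\log d)$ samples.

Dependence between the inputs changes the nature of the problem. Let $\mathbf O$
be a $k\times k$ orthogonal matrix with entries $\pm k^{-1/2}$, and consider
\begin{equation}\label{eq:example}
f(\x,\x')=\frac1k\sum_{i,j=1}^k O_{ji}\,\sin(x_i)\sin(x'_j),
\qquad \x,\x'\in\R^k .
\end{equation}
This function has order two and is bounded by one. Each coefficient has size
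$k^{-3/2}$, and their absolute sum is $\sqrt k$. If all inputs are independent
standard Gaussians, then the terms are orthogonal and $f$ is small in mean
square. If $\x'=\mathbf O\x$, then the mean of $f$ is at least $1/e$. Thus small
coefficients cannot simply be discarded. Their joint effect has to be reproduced
by a few other terms.

\subsection{Contribution}

Our main result, Theorem~\ref{thm:sparse}, bounds the $\ell_1$-norm needed to
approximate a bounded low order function. The bound is independent of the
dimension and of the input distribution, whose covariance may be singular. It
places no restriction on the number, overlap, or total size of the interactions.
Theorem~\ref{thm:gen} turns this into a generalization bound for the SRFE, with
no coherence or restricted isometry hypothesis. Theorem~\ref{thm:lower} shows
that the exponents for polynomials are optimal, that the bound for Lipschitz
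functions must grow exponentially in a power of the Lipschitz constant, and that
some hypothesis on the distribution is necessary.

The closest earlier results concern independent inputs. On the discrete cube,
Dinur, Friedgut, Kindler and O'Donnell \cite{DFKO} proved that a bounded
polynomial of fixed degree is close to a function of boundedly many variables.
Eskenazis and Ivanisvili \cite{EI} used the Bohnenblust--Hille inequality
\cite{BH} to learn such polynomials from $O(\log d)$ samples. Their approach has
been extended to larger alphabets \cite{KSVZ}, and recent versions of the
inequality are governed by the interaction order \cite{DGMMM,SV}. These learning
arguments threshold the coefficients in a product orthonormal basis, which is
the step that fails in \eqref{eq:example}. The junta theorems of Friedgut
\cite{Fr} and Austin \cite{Au} are also for product measures.

For dependent inputs, \cite{KLMM} proves influence inequalities for rapidly
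mixing Markov random fields, and \cite{DNOS} gives a dimension-free
sparsification for suprema of Gaussian processes. Sparse additive models
\cite{KY} and functional ANOVA decompositions \cite{FBGL} have been analyzed
through constants that measure how far the components are from orthogonal. We
know of no earlier dimension-free sparsity theorem for bounded low order
functions under arbitrary correlations.

The proof has two main steps. First, we compress the coefficients in a Hilbert
space built from the covariance alone. The starting point is a multilinear form
of Grothendieck's inequality, in the line of Tonge \cite{To}, Blei \cite{Bl},
and Bombal, P\'erez-Garc\'ia and Villanueva \cite{BPV}. Second, we transfer the
approximation to the true distribution by iterating a Poincar\'e inequality, a
device familiar from higher order concentration \cite{AW}. We use Klartag's
bound on the Poincar\'e constant \cite{Kl}. That bound grows with the dimension,
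but a telescoping argument lets us apply it to marginals whose dimension is
determined by the accuracy. We also use Maurey's sampling lemma \cite{Pi81} and
the symmetrization method for bounded polynomials (see \cite{NS}).

\section{Approximation via Sparse Random Feature Expansion}

\textbf{Notation.} Vectors and matrices are set in bold, and
$[d]=\{1,\dots,d\}$. We write $\|\cdot\|$ for the norm of a Euclidean space or
of a Hilbert tensor product, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. A
vector is $q$-sparse if it has at most $q$ nonzero entries. For a polynomial
$Q$, the sum of the absolute values of its monomial coefficients is $|Q|_1$.
The letters $C,c$ denote positive absolute constants that may change from line
to line. Any other dependence is shown by a subscript.

We observe independent points $\x_1,\dots,\x_m$ from an unknown probability
measure $\mu$, together with
\[
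y_k=f(\x_k)+e_k,\qquad |e_k|\leq E .
\]
The noise is otherwise arbitrary. Algorithm~\ref{alg} is the method SRFE-S of
\cite{HSSTTW} with Fourier features and without the optional pruning step.

\begin{algorithm}[h]
\caption{SRFE with sparse feature weights \cite{HSSTTW}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the data, the order $q$, the bandwidth $\sigma$, an
integer $n$, and a tolerance $\eta$.
\STATE For every $S\subset[d]$ with $|S|=q$, draw $n$ independent weights that
vanish off $S$ and have law $\mathcal N(\mathbf 0,\sigma^2\mathbf I_q)$ on $S$.
Call them $\w_1,\dots,\w_N$, where $N=n\binom dq$.
\STATE Form $\A\in\CC^{m\times N}$ with entries
$\exp(i\langle\x_k,\w_j\rangle)$.
\STATE Let $\bc^\sharp$ minimize $\|\bc\|_1$ subject to
$\|\A\bc-\y\|\leq\eta\sqrt m$.
\STATE {\bfseries Output:}
$f^\sharp(\x)=\sum_{j=1}^N c_j^\sharp\exp(i\langle\x,\w_j\rangle)$.
\end{algorithmic}
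\end{algorithm}

\section{Low Order Functions}

A probability measure is log-concave if, on the affine hull of its support, it
has a density $e^{-V}$ with $V$ convex and possibly infinite.

\begin{definition}[\textbf{Input Distributions}]\label{def:inputs}
We consider two settings.
\begin{itemize}
\item[(C)] $\X=[-1,1]^d$, and $\mu$ is any log-concave probability measure
supported in $\X$.
\item[(G)] $\X=\R^d$, and $\mu=\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ for any
positive semidefinite $\boldsymbol\Sigma$ with diagonal entries at most one.
\end{itemize}
\end{definition}

\begin{definition}[\textbf{Bounded Order-$q$ Functions}]
Let $1\leq q\leq d$. A function $f:\X\to\R$ has order $q$ if
$f(\x)=\sum_{|S|\leq q}g_S(\x|_S)$ for some functions $g_S$. For $L\geq1$, the
class $\mathcal L_q(L)$ consists of the order-$q$ functions satisfying
\[
|f(\x)|\leq1,\qquad |f(\x)-f(\x')|\leq L\|\x-\x'\|_\infty
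\qquad\text{for all }\x,\x'\in\X .
\]
For $D\geq q$, the class $\mathcal P_q(D)$ consists of the real order-$q$
polynomials of total degree at most $D$ that are bounded by one on $[-1,1]^d$.
\end{definition}

\begin{definition}[\textbf{Sparse Expansions}]
A $(B,\Omega,\epsilon)$-expansion of $f$ is a finite sum
$f^\star(\x)=\sum_j c_j\exp(i\langle\x,\bxi_j\rangle)$ with $q$-sparse
frequencies such that
\[
\|\bc\|_1\leq B,\qquad \max_j\|\bxi_j\|\leq\Omega,\qquad
\|f-f^\star\|_\mu\leq\epsilon .
\]
\end{definition}

By Lemma~\ref{lem:maurey}, such an expansion can be thinned to
$\lceil B^2/\epsilon^2\rceil$ terms at the cost of doubling the error. A bound
on $B$ is therefore also a bound on the number of interactions that matter.

\begin{remark}
The conditions on $f$ are imposed on all of $\X$, also when $\mu$ has a smaller
support. They do not bound the sum of the sizes of the terms. For example,
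\eqref{eq:example} lies in $\mathcal L_2(2)$ for every $k$. The individual terms
can always be taken bounded and continuous, by choosing
$g_S=\sum_{T\subset S}(-1)^{|S\setminus T|}f(\x|_T,\mathbf 0)$.
\end{remark}

\section{Theoretical Analysis}

\subsection{Generalization Error}

Throughout, $0<\epsilon\leq1/2$. None of the bounds in the first theorem
involves $d$ or $\mu$.

\begin{theorem}[\textbf{Sparsity of Effects}]\label{thm:sparse}\leavevmode
\begin{itemize}
\item[(a)] In setting (C) or (G), every $f\in\mathcal L_q(L)$ has a
$(B,\Omega,\epsilon)$-expansion with
\[
B=\Omega=\exp\left(C\,\frac{q^2L^2}{\epsilon^2}\log^2\frac{qL}{\epsilon}\right).
\]
\item[(b)] In setting (C), every $f\in\mathcal P_q(D)$ has a
$(B,\Omega,\epsilon)$-expansion with
\[
B=C_D\,\epsilon^{-(q-1)}\log^{D(q-1)/2}(2/\epsilon),\qquad
\Omega=C_DB/\epsilon .
\]
Moreover, there are order-$q$ polynomials $Q_1,Q_2$ of degree at most $D$, each
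within $\epsilon$ of $f$ in $L^2(\mu)$, such that $Q_1$ depends on at most
$C_D\,\epsilon^{-2}\log^{D}(2/\epsilon)$ variables and $|Q_2|_1\leq B$.
\end{itemize}
\end{theorem}

\begin{theorem}[\textbf{Generalization Bound for Bounded Order-$q$ Functions}]
\label{thm:gen}
Let $\mu$, $f$ and $B,\Omega\geq1$ be as in either part of
Theorem~\ref{thm:sparse}, and let $0<\delta<1/3$. Suppose that the parameters of
Algorithm~\ref{alg} satisfy the following conditions.
\begin{enumerate}
\item Bandwidth and tolerance
\[
\sigma\geq\Omega,\qquad \eta\geq E+6\epsilon .
\]
\item Number of features
\[
N=n\binom dq,\qquad
n\geq 8\left(\frac{2q\sigma B}{\epsilon}\right)^q
\log\frac{2B^2}{\epsilon^2\delta}.
\]
\item Number of measurements
\[
m\geq C\,\frac{B^2}{\epsilon^2}
\left(\log^2\left(\frac B\epsilon\right)\log N+\log\frac1\delta\right).
\]
\end{enumerate}
Then, with probability at least $1-3\delta$, the basis pursuit problem is
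feasible and each of its solutions satisfies
\[
\|f-f^\sharp\|_\mu\leq2(\eta+E).
\]
\end{theorem}

\begin{remark}
Take the smallest permitted $\sigma$, $\eta$ and $n$. The error is then at most
$4E+12\epsilon$, and $n$ is independent of $d$. For fixed $q,L,\epsilon,\delta$,
the method uses $O(\log d)$ samples and solves a convex problem in $O(d^q)$
unknowns. For $\mathcal P_q(D)$ with fixed $D$ and $\delta$, it uses
$O(\epsilon^{-2q}\log d)$ samples up to powers of $\log(1/\epsilon)$. The same
parameters work for every $\mu$ in the relevant setting.
\end{remark}

\begin{remark}
No method can avoid the factor $\log d$ when $0<E<1$. Under the uniform measure,
the targets $x_1,\dots,x_d$ are at mutual distance $\sqrt{2/3}$, and the noise
can round each label to one of $\lceil1/E\rceil$ values. Given the sample points
and its own random choices, a method then has at most $\lceil1/E\rceil^m$
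possible outputs. To reach error $0.4$ with probability $1/2$ for each target, it
needs $\lceil1/E\rceil^m\geq d/2$.
\end{remark}

\begin{remark}
The choice $q=D$ covers all bounded polynomials of degree $D$. Also, in setting
(C) log-concavity enters only through the Poincar\'e inequality
\eqref{eq:poincare}, and the proof uses only the bound $\|\bu_i\|\leq1$ on the
vectors appearing there. The results therefore hold for every measure on the cube
with a Euclidean Poincar\'e inequality, with constants that depend on its
Poincar\'e constant.
\end{remark}

\subsection{Proof of Theorem \ref{thm:sparse}}

We approximate $f$ by a polynomial $P$ with many terms, compress $P$ to a
polynomial $Q$, and convert $Q$ to a Fourier expansion:
\begin{equation}\label{eq:split}
\|f-f^\star\|_\mu\leq\|f-P\|_\mu+\|P-Q\|_\mu+\|Q-f^\star\|_\mu .
\end{equation}
The three lemmata below are proved in Appendix~\ref{app:proofs}.

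In place of an orthogonal basis we use the \emph{Appell polynomials} $H_\beta$ of
$\mu$. They are indexed by $\beta\in\mathbb N_0^d$ and defined by the formal
identity
\[
\sum_\beta H_\beta(\x)\frac{\bt^\beta}{\beta!}
=\frac{e^{\langle\bt,\x\rangle}}{\int e^{\langle\bt,\x'\rangle}\,d\mu(\x')} .
\]
Writing $\E$ for expectation under $\mu$ and comparing coefficients gives $H_0=1$
and
\begin{equation}\label{eq:appell}
\partial_iH_\beta=\beta_iH_{\beta-\mathbf e_i},\qquad
\E H_\beta=0\ \ (\beta\neq0),\qquad
\x^\beta=\sum_{\alpha\leq\beta}\binom\beta\alpha
\E[\x^{\beta-\alpha}]\,H_\alpha(\x).
\end{equation}
Thus $H_\beta$ equals $\x^\beta$ plus a combination of the proper divisors of
$\x^\beta$. Every polynomial $P$ satisfies
$P=\sum_\beta\E[\partial^\beta P]\,H_\beta/\beta!$.

Fix $D\geq q$. A \emph{pattern} is a tuple $\ba=(a_1,\dots,a_r)$ of positive
integers with $1\leq r\leq q$ and $|\ba|=a_1+\dots+a_r\leq D$. There are fewer
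than $2^D$ patterns. For $\bi\in[d]^r$, put
$\beta(\ba,\bi)=a_1\mathbf e_{i_1}+\dots+a_r\mathbf e_{i_r}$. The injective norm
of a real array $W=(W_\bi)_{\bi\in[d]^r}$ is
\[
\|W\|_\vee=\max_{s^{(1)},\dots,s^{(r)}\in\{\pm1\}^d}
\Big|\sum_\bi W_\bi\,s^{(1)}_{i_1}\cdots s^{(r)}_{i_r}\Big| ,
\]
and we write $\|W\|_1=\sum_\bi|W_\bi|$.

\begin{definition}[\textbf{Regular Polynomials}]\label{def:regular}
Let $P=\sum b_\beta H_\beta/\beta!$ with real coefficients, where the sum is over
$|\beta|\leq D$ and $|\supp\beta|\leq q$. For a pattern $\ba$, set
$W^\ba_\bi=b_{\beta(\ba,\bi)}$ if $i_1,\dots,i_r$ are distinct, and $W^\ba_\bi=0$
otherwise. For $M\geq1$, we call $P$ \emph{$(q,D,M)$-regular} if $|b_0|\leq M$ and
$\|W^\ba\|_\vee\leq M$ for all patterns $\ba$.
\end{definition}

\subsubsection{Bounding the first error term}

\begin{lemma}[\textbf{Approximation Error, Term 1}]\label{lem:one}
In setting (C), every $f\in\mathcal P_q(D)$ is $(q,D,(2D)^{CD})$-regular. In
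either setting, for every $f\in\mathcal L_q(L)$ there is a
$(q,D,(2D)^{CD})$-regular polynomial $P$ with $\|f-P\|_\mu\leq\epsilon/4$, where
\[
q(L/\epsilon)^2\leq D\leq Cq(L/\epsilon)^2\log(q/\epsilon).
\]
\end{lemma}

\subsubsection{Bounding the second error term}

This is the step that removes the dimension.

\begin{lemma}[\textbf{Approximation Error, Term 2}]\label{lem:two}
In either setting, let $P$ be $(q,D,M)$-regular, let $0<\theta\leq1/2$, and put
$K=(2D)^{CD}M$. There are order-$q$ polynomials $Q_1,Q_2$ of degree at most $D$
with
\[
\|P-Q_1\|_\mu,\ \|P-Q_2\|_\mu\leq K\theta\log^{D/2}(2/\theta),
\]
such that $Q_1$ depends on at most $K\theta^{-2}$ variables and
$|Q_2|_1\leq K\theta^{-(q-1)}$.
\end{lemma}

\subsubsection{Bounding the third error term}

\begin{lemma}[\textbf{Approximation Error, Term 3}]\label{lem:three}
Let $Q$ be an order-$q$ polynomial of degree at most $D$ with $|Q|_1\leq B_0$,
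where $B_0\geq1$. Put $R=1$ in setting (C), and
$R=C\sqrt{D\log(2D)+\log(B_0/\epsilon)}$ in setting (G). Then $Q$ has a
$(B,\,CD^2B/\epsilon,\,\epsilon/2)$-expansion with $B=R^DB_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
For (b), take $P=f$, which is regular by Lemma~\ref{lem:one}. Apply
Lemma~\ref{lem:two} with $\theta=c_D\,\epsilon\log^{-D/2}(2/\epsilon)$. Since
\[
\log(2/\theta)\leq\big(\log(1/c_D)+1+D/2\big)\log(2/\epsilon),
\]
both errors are at most $\epsilon/2$ when $c_D$ is small enough. This gives $Q_1$
and $Q_2$. Lemma~\ref{lem:three} applied to $Q_2$ gives the expansion.

For (a), take $P$ and $D$ from Lemma~\ref{lem:one}. Apply Lemma~\ref{lem:two}
with $\theta=(\epsilon/(8KD^{D/2}))^2$. The inequality $\log y\leq Dy^{1/D}$ gives
$\|P-Q_2\|_\mu\leq KD^{D/2}\sqrt{2\theta}\leq\epsilon/4$. Since
$1/\epsilon\leq D$, we may take $B_0=(2D)^{CqD}$ in Lemma~\ref{lem:three}, and
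then $R\leq(2D)^C$. By \eqref{eq:split}, the function $f$ has a
$(B,B,\epsilon)$-expansion with $B=(2D)^{CqD}$. The upper bound on $D$ completes
the proof.
\end{proof}

\section{Lower Bounds}

\begin{theorem}[\textbf{Limits of Sparsity}]\label{thm:lower}
In each statement, $\Omega$ is arbitrary.
\begin{itemize}
\item[(a)] For each $q$ and arbitrarily small values of $\epsilon$, there are $d$
and $f\in\mathcal P_q(q)$ with the following properties under the uniform measure.
Every function within $\epsilon$ of $f$ depends on at least $c_q\epsilon^{-2}$
variables, and every $(B,\Omega,\epsilon)$-expansion has
$B\geq c_q\epsilon^{-(q-1)}$.
\item[(b)] For arbitrarily large $L$, there are $\mu$ in setting (G) and
$f\in\mathcal L_2(L)$ such that every $(B,\Omega,1/10)$-expansion has
$B\geq c\exp(cL^{2/3})$, even if dense frequencies are allowed.
\item[(c)] Let $k$ be a power of two and $d=2k$. There are an equal mixture $\mu$
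of two Gaussians from setting (G) and $f\in\mathcal L_2(2)$ such that, for
$q\leq\sqrt k$, every $(B,\Omega,1/10)$-expansion with $q$-sparse frequencies has
$B\geq\sqrt k/(2q)$.
\end{itemize}
\end{theorem}

For the first two parts, note that a $(B,\Omega,\epsilon)$-expansion $f^\star$
satisfies
\begin{equation}\label{eq:dual}
\|f\|_\mu(\|f\|_\mu-\epsilon)\leq|\E[ff^\star]|
\leq B\,\sup_{\bxi}\big|\E[f(\x)e^{i\langle\x,\bxi\rangle}]\big| ,
\end{equation}
where the supremum is over the permitted frequencies.

\subsection{The Exponents}

Let $d=qk$, and split the variables into $q$ groups of size $k$. By the
Kahane--Salem--Zygmund inequality \cite{Ka}, there are signs for which
\[
f(\x)=\lambda\sum_{\bi\in[k]^q}\pm\,x_{1,i_1}\cdots x_{q,i_q},
\qquad \lambda=c_qk^{-(q+1)/2},
\]
is bounded by one on the cube. Under the uniform measure,
$\|f\|_\mu=\lambda(k/3)^{q/2}$. Put $\epsilon=\|f\|_\mu/2$, which is of order
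$k^{-1/2}$. Conditioning on at most $k/2$ variables annihilates at least half of
the monomials. Every function of those variables therefore has error at least
$\|f\|_\mu/\sqrt2>\epsilon$. An exponential with a $q$-sparse frequency is
orthogonal to all but at most one of the monomials. Hence \eqref{eq:dual} gives
$B\geq2\epsilon^2/\lambda$, which is of order $k^{(q-1)/2}$. This proves (a).

\subsection{The Lipschitz Constant}

Define multivariate Rudin--Shapiro polynomials by $U_0=V_0=1$ and
\[
U_j=(U_{j-1}+\zeta_jV_{j-1})/\sqrt2,\qquad V_j=(U_{j-1}-\zeta_jV_{j-1})/\sqrt2 .
\]
Then $|U_k|^2+|V_k|^2=2$ on the torus. Both polynomials have exponents in
$\{0,1\}^k$ and coefficients $\pm2^{-k/2}$. Let $S=\{0,\dots,k-1\}^k$ and
$S'=\{0,\dots,k\}^k$, so that $|S'|\leq e|S|$. For
$\z\sim\mathcal N(\mathbf 0,\mathbf I_k)$, let $\mu$ be the law of the vector with
coordinates $x_\alpha=k^{-3/2}\langle\alpha,\z\rangle$, $\alpha\in S'$. Their
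variances are at most one. For $U\in\{U_k,V_k\}$ with coefficients $\widehat U$,
set
\[
F_U(\x)=\frac1{|S|}\sum_{\beta\in S}\sum_{\alpha\in S'}
\widehat U(\alpha-\beta)\exp\big(4ik^{3/2}(x_\alpha-x_\beta)\big).
\]
The matrix $(\widehat U(\alpha-\beta))$ has operator norm at most
$\sup|U|\leq\sqrt2$. Hence $|F_U|\leq\sqrt{2e}<3$ everywhere, and $F_U/3$ is
$8k^{3/2}$-Lipschitz for $\|\cdot\|_\infty$. On the support of $\mu$ we have
$F_U=U(e^{4iz_1},\dots,e^{4iz_k})$.

Among the real and imaginary parts of $F_{U_k}/3$ and $F_{V_k}/3$, one function
$f$ therefore has $\|f\|_\mu^2\geq1/18$. It belongs to $\mathcal L_2(8k^{3/2})$.
An exponential in $\x$ is an exponential in $\z$, so the supremum in
\eqref{eq:dual} is at most
\[
2^{-k/2}\Big(\sup_{t\in\R}\big(e^{-t^2/2}+e^{-(4-t)^2/2}\big)\Big)^k
\leq\Big(\frac{1+e^{-2}}{\sqrt2}\Big)^k\leq(5/6)^k .
\]
Thus $B\geq c(6/5)^k$, which proves (b).

\subsection{A Mixture of Two Gaussians}

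We use a version of Aaronson's Forrelation distribution \cite{Aa}. Let
$\x\sim\mathcal N(\mathbf 0,\mathbf I_k)$, let $\tau$ be an independent uniform
sign, and let $\mu$ be the law of $(\x,\x')=(\x,\tau\mathbf O\x)$. Take $f$ from
\eqref{eq:example}. Standard Gaussians $X,Y$ with correlation $\rho$ satisfy
$\E[\sin X\sin Y]=e^{-1}\sinh\rho$, so $\E[\tau f]\geq1/e$.

Let $(\bxi,\bxi')$ be $q$-sparse, and put $w=\|\bxi\|^2+\|\bxi'\|^2$. Then
\[
|\langle\bxi',\mathbf O\bxi\rangle|\leq\frac{\|\bxi\|_1\|\bxi'\|_1}{\sqrt k}
\leq\frac{qw}{4\sqrt k}\leq\frac w4 .
\]
Using $|\sinh t|\leq|t|e^{|t|}$, we obtain
\[
\big|\E\big[\tau e^{i\langle\x,\bxi\rangle+i\langle\x',\bxi'\rangle}\big]\big|
=e^{-w/2}\,|\sinh\langle\bxi',\mathbf O\bxi\rangle|
\leq\frac{q}{\sqrt k}\cdot\frac w4\,e^{-w/4}\leq\frac{q}{e\sqrt k}.
\]
An expansion with error at most $1/10$ has $|\E[\tau f^\star]|\geq1/(2e)$. This
proves (c).

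\section{Conclusion}

For log-concave inputs on the cube and for arbitrarily correlated Gaussian
inputs, a bounded Lipschitz function of low order is governed by boundedly many
interactions of the same order. The SRFE exploits this without knowing the
distribution or the interactions, and it needs only logarithmically many samples
in the dimension. Several questions remain. Our argument does not cover general
log-concave measures with unbounded support. The correct power of $L$ in the
exponent lies between $2/3$ and $2$. Finally, the logarithms in
Theorem~\ref{thm:sparse}(b) come only from \eqref{eq:poincare}, and a
dimension-free constant in that inequality would remove them.

\appendix
\bigskip
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Useful Tools and Definitions}

We use Markov's inequality for polynomials. If $p$ has degree at most $D$ and $I$
is an interval, then $\sup_I|p'|\leq(2D^2/|I|)\sup_I|p|$. We also use the
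following four known results.

\begin{lemma}[\textbf{Maurey's Lemma \cite{Pi81}}]\label{lem:maurey}
Let $h=\sum_jc_jh_j$ be a finite sum in a Hilbert space, with $\|h_j\|\leq1$. For
each integer $k\geq1$ there is a $k$-sparse $\bc'$ with $\|\bc'\|_1\leq\|\bc\|_1$
and $\|h-\sum_jc'_jh_j\|\leq\|\bc\|_1/\sqrt k$.
\end{lemma}

\begin{lemma}[\textbf{Grothendieck's Inequality \cite{Pi12}}]\label{lem:groth}
There is a constant $K_G<2$ with the following property. If
$\varphi_1,\dots,\varphi_d$ are real integrable functions on a measure space and
$\bv_1,\dots,\bv_d$ lie in the unit ball of a real Hilbert space, then
\[
\int\Big\|\sum_j\varphi_j\bv_j\Big\|\leq
K_G\max_{s\in\{\pm1\}^d}\int\Big|\sum_js_j\varphi_j\Big| .
\]
\end{lemma}

From now on, fix $\bu_1,\dots,\bu_d\in\R^d$ with
$\langle\bu_i,\bu_j\rangle=\operatorname{Cov}_\mu(x_i,x_j)$. In both settings,
$\|\bu_i\|\leq1$.

\begin{lemma}[\textbf{Poincar\'e Inequality \cite{Kl}}]
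There is an absolute constant $C_0\geq2$ such that, if $\mu$ is log-concave and
$F$ is a polynomial in at most $k$ of the variables, then
\begin{equation}\label{eq:poincare}
\Var_\mu F\leq C_0\log(2k)\;\E\Big\|\sum_i\partial_iF\,\bu_i\Big\|^2 .
\end{equation}
\end{lemma}

Klartag's theorem states that an isotropic log-concave measure on $\R^k$ has
Poincar\'e constant at most $C\log(2k)$. Marginals of log-concave measures are
log-concave. Putting the relevant marginal in isotropic position within its
affine hull gives \eqref{eq:poincare}.

\begin{lemma}[\textbf{Sampling on an $\ell_1$-Ball {\cite[Theorem 1.1]{BDJR}}}]
\label{lem:sampling}
Let $\mathbf Z_1,\dots,\mathbf Z_m$ be independent copies of a random vector
$\mathbf Z\in\CC^{N'}$ with $\|\mathbf Z\|_\infty\leq1$. Let $s\geq2$ and
$m\geq Cs\log^2(s)\log(eN')$. With probability at least $1-2e^{-cm/s}$, every $\bv$
with $\|\bv\|_1\leq\sqrt s$ and $\E|\langle\bv,\mathbf Z\rangle|^2=1$ satisfies
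$\frac1m\sum_k|\langle\bv,\mathbf Z_k\rangle|^2\geq\frac14$.
\end{lemma}

This last result affects only the dependence on $B/\epsilon$. Hoeffding's
inequality for the entries of the Gram matrix gives the same conclusion with
probability $1-\delta$ when $m\geq Cs^2\log(eN'/\delta)$.

\section{Important Lemmata}

The first lemma converts boundedness and low order into a bound on injective
norms. Write $\X=I^d$, where $I$ is $[-1,1]$ or $\R$.

\begin{lemma}[\textbf{Injective Norms from Boundedness}]\label{lem:injective}
Let $f$ be continuous, of order $q$, and bounded by one on $I^d$, and let
$r\leq q$. For $i\in[d]$ and $l\in[r]$, let $\nu_i$ be a probability measure on
$I$, and let $\lambda_i^{(l)}$ be a signed measure on $I$ with mass zero and total
variation at most $M_l$. For distinct $i_1,\dots,i_r$, let $W_\bi$ be the integral
of $f$ against the product measure that has $\lambda^{(l)}_{i_l}$ in coordinate
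$i_l$ and $\nu_i$ in each other coordinate $i$. Set $W_\bi=0$ otherwise. Then
\[
\|W\|_\vee\leq(4q^3)^rM_1\cdots M_r .
\]
\end{lemma}

\begin{proof}
We may rescale so that $M_l=1$ and absorb the signs into the measures. It then
suffices to bound $\sum_\bi W_\bi$. This sum is the coefficient of $t_1\cdots t_r$
in
\[
\Phi(\bt)=\int f\;d\bigotimes_{i=1}^d
\Big(\nu_i+\sum_{l=1}^rt_l\lambda_i^{(l)}\Big).
\]
Every factor has mass one and every term of $f$ involves at most $q$ coordinates.
Hence $\Phi$ is a polynomial of degree at most $q$.

Suppose first that $\lambda_i^{(l)}=\pi_i^{(l)}-\nu_i$ for probability measures
$\pi_i^{(l)}$. For $\bt\in[0,1/r]^r$ all factors are probability measures, so
$|\Phi(\bt)|\leq1$. Markov's inequality in each variable bounds the coefficient by
$(2rq^2)^r$. In general, each $\lambda_i^{(l)}$ is a difference of two probability
measures, and hence a difference of two measures of the special form. The sum is
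linear in each family $(\lambda_i^{(l)})_{i\in[d]}$, so we lose a factor of at
most $2^r$.
\end{proof}

For the next two lemmata, let $\bv_i^{(l)}$, for $i\in[d]$ and $l\in[r]$, lie in
the unit ball of a Euclidean space $\mathcal H_l$. Define
\[
T(W)=\sum_\bi W_\bi\;\bv^{(1)}_{i_1}\otimes\cdots\otimes\bv^{(r)}_{i_r}.
\]
Singling out the $l$-th factor, we write $T(W)=\sum_i\bv_i^{(l)}\otimes T_i^{(l)}$.
Here $T_i^{(l)}$ is the sum of the terms with $i_l=i$, with that factor removed.
The following estimate is a form of the multilinear Grothendieck inequality
\cite{To,Bl,BPV}, and we include a short proof.

\begin{lemma}[\textbf{Mixed Norm Estimate}]\label{lem:mixed}
For each $l\in[r]$, we have $\sum_i\|T_i^{(l)}\|\leq K_G^{r-1}\|W\|_\vee$.
\end{lemma}

\begin{proof}
We claim that for vectors $\y_{ij}$ in a Euclidean space $\mathcal H$ and vectors
$\bv_j$ of norm at most one,
\begin{equation}\label{eq:vectorG}
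\sum_i\Big\|\sum_j\y_{ij}\otimes\bv_j\Big\|\leq
K_G\max_{s\in\{\pm1\}^d}\sum_i\Big\|\sum_js_j\y_{ij}\Big\| .
\end{equation}
Let $\z$ be a standard Gaussian vector in $\mathcal H$. If a linear map $Y$ on
$\mathcal H$ has singular values $\sigma_p$, then Jensen's inequality gives
\[
\E\|Y\z\|=\E\big\|(\sigma_p|z_p|)_p\big\|\geq\sqrt{2/\pi}\,\|Y\|_{\mathrm{HS}} .
\]
The left side of \eqref{eq:vectorG} is therefore at most
$\sqrt{\pi/2}\sum_i\E\|\sum_j\langle\y_{ij},\z\rangle\bv_j\|$. Apply
Lemma~\ref{lem:groth} to the functions $\varphi_j(i,\z)=\langle\y_{ij},\z\rangle$.
Since $\E|\langle\y,\z\rangle|=\sqrt{2/\pi}\,\|\y\|$, this gives
\eqref{eq:vectorG}.

Now apply \eqref{eq:vectorG} once for each factor other than the $l$-th. Each
application replaces one family of vectors by signs and costs a factor $K_G$. What
remains is $\|W\|_\vee$.
\end{proof}

The next lemma takes the place of coefficient thresholding. We say that an array
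\emph{involves at most $k$ indices} if it is supported on $J^r$ for some
$J\subset[d]$ with $|J|\leq k$.

\begin{lemma}[\textbf{Compression without Orthogonality}]\label{lem:compress}
Let $\|W\|_\vee\leq2^{-r}$ and $0<\theta\leq1$. There are arrays $W'$ and $W''$
with $\|T(W-W')\|\leq\theta$ and $\|T(W-W'')\|\leq\theta$ such that
\begin{itemize}
\item[(i)] $W'$ involves at most $2r^2\theta^{-2}$ indices;
\item[(ii)] $\|W''\|_1\leq(2\sqrt r/\theta)^{r-1}$.
\end{itemize}
Each of the two arrays involves at most $(5r/\theta^2)^r$ indices.
\end{lemma}

\begin{proof}
Put $T=T(W)$ and $p_i^{(l)}=\|T_i^{(l)}\|$. By Lemma~\ref{lem:mixed},
$\sum_ip_i^{(l)}\leq1$ for each $l$. Terms with $p_i^{(l)}=0$ are omitted below. An
operator with subscript $l$ acts on the $l$-th tensor factor. Orthogonal
projections $\Pi_l$ on different factors commute, so
\begin{equation}\label{eq:proj}
\|T-\Pi_1\cdots\Pi_rT\|^2\leq\sum_{l=1}^r\|T-\Pi_lT\|^2 .
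\end{equation}

(i) The tensor $T$ is a combination of the tensors
$\bv_i^{(l)}\otimes T_i^{(l)}/p_i^{(l)}$, which have norm at most one, with
coefficients $p_i^{(l)}$. Let $k=\lceil r/\theta^2\rceil$. By
Lemma~\ref{lem:maurey}, $T$ is within $k^{-1/2}$ of a combination of those indexed
by a set $J_l$ of size at most $k$. Let $\Pi_l$ project onto the span of
$\{\bv_i^{(l)}:i\in J_l\}$. Then $\|T-\Pi_lT\|^2\leq1/k$. The tensor
$\Pi_1\cdots\Pi_rT$ equals $T(W')$ for an array supported on
$J_1\times\dots\times J_r$, and \eqref{eq:proj} gives the error bound.

(ii) Define $V_l:\R^d\to\mathcal H_l$ by
$V_l\mathbf e_i=(p_i^{(l)})^{1/2}\bv_i^{(l)}$. Then
\[
T=V_lZ_l,\qquad
Z_l=\sum_i\mathbf e_i\otimes(p_i^{(l)})^{-1/2}\,T_i^{(l)},\qquad
\|Z_l\|^2=\sum_ip_i^{(l)}\leq1 .
\]
Put $\tau=\theta/(2\sqrt r)$. Now let $\Pi_l$ project onto the span of the left
singular vectors of $V_l$ with singular value greater than $\tau$. Let $V_l^+$ be
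the corresponding truncated pseudoinverse. Thus
\[
V_lV_l^+=\Pi_l,\qquad\|V_l^+\|\leq1/\tau,\qquad
\|V_l^+V_l\|\leq1,\qquad\|V_l-\Pi_lV_l\|\leq\tau .
\]
The last bound gives $\|T-\Pi_lT\|\leq\tau$. By \eqref{eq:proj},
$\|T-\Pi_1\cdots\Pi_rT\|\leq\theta/2$.

Let $Y=V_1^+\cdots V_r^+T=V_2^+\cdots V_r^+(V_1^+V_1)Z_1$, so that
$\|Y\|\leq\tau^{-(r-1)}$. Define
$\widetilde W_\bi=Y_\bi\prod_l(p^{(l)}_{i_l})^{1/2}$. Then
\[
T(\widetilde W)=V_1\cdots V_rY=\Pi_1\cdots\Pi_rT ,
\]
and the Cauchy--Schwarz inequality gives
$\|\widetilde W\|_1\leq\|Y\|\leq\tau^{-(r-1)}$. Finally, Lemma~\ref{lem:maurey}
replaces $\widetilde W$ by an array $W''$ with at most
$\lceil4\tau^{-2(r-1)}\theta^{-2}\rceil$ nonzero entries. This does not increase
the $\ell_1$-norm and adds at most $\theta/2$ to the error. The array $W''$
involves at most $5r(4r)^{r-1}\theta^{-2r}\leq(5r/\theta^2)^r$ indices. The count
in (i) obeys the same bound.
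\end{proof}

We now connect these tensors with $L^2(\mu)$. For a pattern $\ba$ of length $r$
and any array $W$ on $[d]^r$, put
\[
H_\ba(W)=\sum_\bi W_\bi\,H_{\beta(\ba,\bi)},\qquad
T_\ba(W)=\sum_\bi W_\bi\;\bu_{i_1}^{\otimes a_1}\otimes\cdots\otimes
\bu_{i_r}^{\otimes a_r}.
\]
Repeated indices are allowed here. The polynomial $H_\ba(W)$ has order $q$, and it
depends only on the variables whose indices $W$ involves.

\begin{lemma}[\textbf{Transfer to the Input Distribution}]\label{lem:transfer}
If $W$ involves at most $k$ indices, then
\[
\|H_\ba(W)\|_\mu\leq D!\,\big(C_0\log(2k)\big)^{D/2}\,\|T_\ba(W)\| .
\]
\end{lemma}

\begin{proof}
For a tensor-valued polynomial $G$, write
$\mathcal DG=\sum_i\bu_i\otimes\partial_iG$. If $G$ has mean zero and depends on at
most $k$ variables, then \eqref{eq:poincare} applied to each component gives
\[
\E\|G\|^2\leq C_0\log(2k)\,\E\|\mathcal DG\|^2 .
\]
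Let $F=H_\ba(W)$ and $a=|\ba|$. By \eqref{eq:appell}, the polynomials
$F,\mathcal DF,\dots,\mathcal D^{a-1}F$ all have mean zero. Therefore
$\|F\|_\mu^2\leq(C_0\log(2k))^a\,\E\|\mathcal D^aF\|^2$. The part of $F$ of degree
$a$ is $\sum_\bi W_\bi x_{i_1}^{a_1}\cdots x_{i_r}^{a_r}$. Hence $\mathcal D^aF$ is
constant and equals $a!$ times the symmetrization of $T_\ba(W)$. Symmetrization
does not increase the norm, and $a\leq D$.
\end{proof}

\section{Proofs for the Generalization Results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
\emph{Polynomials.} Let $f\in\mathcal P_q(D)$. Its Appell coefficients are
$b_\beta=\E[\partial^\beta f]$, and they vanish unless $|\beta|\leq D$ and
$|\supp\beta|\leq q$. Fix $\x\in[-1,1]^d$ and $a\geq1$. On univariate polynomials
of degree at most $D$ with the supremum norm, the functional $p\mapsto p^{(a)}(x_i)$
has norm at most $D^{2a}$ by Markov's inequality. By the Hahn--Banach and Riesz
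theorems, it is represented by a signed measure of total variation at most
$D^{2a}$. This measure has mass zero because the functional annihilates constants.

Apply Lemma~\ref{lem:injective} with $\nu_i=\delta_{x_i}$. The array of derivatives
$\partial^{\beta(\ba,\bi)}f(\x)$ over distinct indices has injective norm at most
$(4q^3)^qD^{2D}\leq(2D)^{CD}$. Averaging over $\x$ gives the same bound for $W^\ba$.
Also $|b_0|\leq1$.

For $f\in\mathcal L_q(L)$, we use the parameters
\[
h=\frac{\epsilon}{8L},\qquad\tau=\frac{\epsilon}{16q^2},\qquad
n_0=\big\lceil2h^{-2}\log(2/\tau)\big\rceil,\qquad D=qn_0 .
\]

\emph{Setting (C).} Let $J_t$ be the law of the average of $n_0$ independent signs
with mean $t\in[-1,1]$. The Bernstein polynomial
$P(\x)=\int f\,d\bigotimes_iJ_{x_i}$ has order $q$, has degree at most $n_0$ in each
variable, and is bounded by one. Thus $P\in\mathcal P_q(D)$, and it is regular by
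the first part.

Fix $\x$. By Hoeffding's inequality, $J_{x_i}$ gives mass at least $1-\tau$ to
$[x_i-h,x_i+h]$. Hence $J_{x_i}=(1-\tau)\nu_i+\tau\nu_i'$ for probability measures
$\nu_i,\nu_i'$ on $[-1,1]$, with $\nu_i$ supported in that interval. The function
\[
\Phi(t)=\int f\,d\bigotimes_i\big((1-t)\nu_i+t\nu_i'\big)
\]
is a polynomial of degree at most $q$ and is bounded by one on $[0,1]$. Markov's
inequality and the Lipschitz condition give
\[
|P(\x)-f(\x)|\leq|\Phi(\tau)-\Phi(0)|+|\Phi(0)-f(\x)|\leq2q^2\tau+Lh=\epsilon/4 .
\]

\emph{Setting (G).} Let $\kappa$ be the density of a sum of $3D$ independent uniform
variables on $[-h/(3D),h/(3D)]$. It is $D$ times continuously differentiable and
supported in $[-h,h]$. For $1\leq a\leq D$, the derivative $\kappa^{(a)}$ has
integral zero and $L^1$-norm at most $(3D/h)^a$. Put $g=f*\kappa^{\otimes d}$. Then
$g\in\mathcal L_q(L)$ and $|f-g|\leq\epsilon/8$. Define
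\[
P=\sum_{|\beta|\leq D}\E[\partial^\beta g]\,H_\beta/\beta! .
\]
Only indices with $|\supp\beta|\leq q$ contribute. We have
\[
\partial^\beta g(\x)=\int f(\x')\prod_i\kappa^{(\beta_i)}(x_i-x_i')\,d\x' .
\]
Apply Lemma~\ref{lem:injective} with $\nu_i$ of density $\kappa(x_i-\cdot)$, and then
average over $\x$. This shows that $P$ is regular with $M=(4q^3)^q(3D/h)^D$. Since
$1/h\leq D$, we have $M\leq(2D)^{CD}$.

Write $x_i=\langle\bu_i,\z\rangle$ with $\z$ standard Gaussian, and let
$G(\z)=g(\x)$. The generating function of the $H_\beta$ is then the Hermite
generating function in $\z$, evaluated at $\sum_it_i\bu_i$. By Gaussian integration
by parts, the degree-$a$ Hermite component of $G$ is
\[
\frac1{a!}\big\langle\E\nabla^aG,\mathrm{He}_a(\z)\big\rangle
=\sum_{|\beta|=a}\E[\partial^\beta g]\,H_\beta(\x)/\beta! ,
\]
where $\mathrm{He}_a$ is the Hermite tensor of order $a$. So $P$ is the Hermite
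truncation of $G$ at degree $D$. Since $\|\nabla G\|\leq\|\nabla g\|_1\leq L$,
\[
\|g-P\|_\mu^2\leq\frac{\E\|\nabla G\|^2}{D+1}\leq L^2h^2=(\epsilon/8)^2 .
\]
Together with $|f-g|\leq\epsilon/8$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
A multi-index with support of size $r$ equals $\beta(\ba,\bi)$ for exactly $r!$
pairs $(\ba,\bi)$ with distinct indices. Hence
\begin{equation}\label{eq:patterns}
P=b_0+2^qM\sum_\ba\frac{1}{r!\,a_1!\cdots a_r!}\,
H_\ba\Big(\frac{W^\ba}{2^qM}\Big).
\end{equation}
Fix $\ba$ and put $W=W^\ba/(2^qM)$, so that $\|W\|_\vee\leq2^{-r}$. We use
Lemma~\ref{lem:compress} with $\bv_i^{(l)}=\bu_i^{\otimes a_l}$, for which $T=T_\ba$.

Let $W_0$ be either of the two arrays provided at accuracy $\theta$. The difference
$W-W_0$ may involve all $d$ indices, so we split it into pieces. For $j\geq1$, let
$W_j$ be the array from part (i) at accuracy $2^{-j}\theta$. Then
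\[
\|T_\ba(W_{j+1}-W_j)\|\leq2^{1-j}\theta\qquad(j\geq0).
\]
The array $W_{j+1}-W_j$ involves at most $k_j=2(5r\,4^{j+1}\theta^{-2})^r$ indices,
and
\[
\log(2k_j)\leq CD^2(j+1)\log(2/\theta).
\]
Lemma~\ref{lem:transfer} with $k=d$ shows that $H_\ba(W_j)\to H_\ba(W)$ in
$L^2(\mu)$. Applying the same lemma to each difference gives
\begin{align*}
\|H_\ba(W-W_0)\|_\mu
&\leq\sum_{j\geq0}D!\,\big(CD^2(j+1)\log(2/\theta)\big)^{D/2}\,2^{1-j}\theta\\
&\leq(2D)^{CD}\,\theta\log^{D/2}(2/\theta).
\end{align*}
Here we used $\sum_j2^{-j}(j+1)^{D/2}\leq(CD)^{D/2}$.

Replace each normalized array in \eqref{eq:patterns} by its approximation $W'$ to
obtain $Q_1$, and by $W''$ to obtain $Q_2$. Summing over the patterns gives the
error bounds. The polynomial $Q_1$ depends on at most $2^{D+1}q^2\theta^{-2}$
variables.

It remains to bound $|Q_2|_1$. In both settings, H\"older's inequality gives
$|\E\x^\alpha|\leq D^{|\alpha|/2}$ for $|\alpha|\leq D$. Put $\rho=3D^{3/2}$. We claim
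that $|H_\beta|_1\leq\rho^{|\beta|}$ for $|\beta|\leq D$. This holds for $\beta=0$. If
$|\beta|=j\geq1$, then induction and the last identity in \eqref{eq:appell} give
\[
|H_\beta|_1\leq1+\sum_{t=1}^j\binom jtD^{t/2}\rho^{j-t}
\leq1+(e^{1/3}-1)\rho^j\leq\rho^j .
\]
Consequently,
\[
|Q_2|_1\leq M+2^{q+D}M\rho^D(2\sqrt q/\theta)^{q-1}\leq K\theta^{-(q-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
The triangle wave
\[
\Lambda(t)=\frac8{\pi^2}\sum_{j\geq0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi t}2
\]
equals $t$ on $[-1,1]$ and satisfies $|\Lambda(t)|\leq\min(1,|t|)$. Its Fourier
coefficients have absolute sum one. The sum $\Lambda_J$ of its first $J$ terms has
frequencies at most $\pi J$, and $|\Lambda-\Lambda_J|\leq1/J$.

Let $f^\star$ be obtained from $Q$ by replacing each $x_i$ with $R\Lambda_J(x_i/R)$.
Each monomial of $Q$ contains at most $q$ variables. Thus $f^\star$ has $q$-sparse
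frequencies of norm at most $\pi JD$, and its coefficients have absolute sum at most
$B=R^DB_0$.

Replacing $x_i$ by $R\Lambda(x_i/R)$ changes nothing in setting (C). In setting (G),
it changes a monomial $\x^\beta$ by at most $2|\x^\beta|$, and only on an event of
probability at most $2De^{-R^2/2}$. By the Cauchy--Schwarz inequality, the change in
$Q$ has $L^2(\mu)$-norm at most
\[
2B_0(4D)^{D/2}(2D)^{1/4}e^{-R^2/8}\leq\epsilon/4 .
\]
Passing from $\Lambda$ to $\Lambda_J$ adds a uniform error of at most $DB/J$. We take
$J=\lceil4DB/\epsilon\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Write $\|F\|_m^2=\frac1m\sum_k|F(\x_k)|^2$.

\emph{Step 1: a good coefficient vector exists.} By Theorem~\ref{thm:sparse} and
Lemma~\ref{lem:maurey}, $f$ has a $(B,\Omega,2\epsilon)$-expansion with at most
$2B^2/\epsilon^2$ frequencies. Fix one of them, $\bxi$, and a set $S$ of size $q$
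containing its support. Put $h=\epsilon/(qB)$. Every $\w$ supported on $S$ with
$\|\w-\bxi\|_\infty\leq h$ has $\|\w\|\leq\Omega+1\leq2\sigma$. A weight drawn for $S$
therefore falls in this cube with probability at least
\[
e^{-2}\Big(\frac{2h}{\sqrt{2\pi}\,\sigma}\Big)^q\geq\frac18\Big(\frac h{2\sigma}\Big)^q .
\]
By Condition 2 and a union bound, with probability at least $1-\delta$ every
frequency has a weight in its cube. Since $\E x_i^2\leq1$, such a pair satisfies
\[
\big\|e^{i\langle\cdot,\w\rangle}-e^{i\langle\cdot,\bxi\rangle}\big\|_\mu
\leq\|\w-\bxi\|_1\leq\epsilon/B .
\]
Moving each frequency to its weight gives $\bc^\star\in\CC^N$ with
$\|\bc^\star\|_1\leq B$. The corresponding function $f^\star$ satisfies
$\|f-f^\star\|_\mu\leq3\epsilon$. We condition on the weights from now on.

\emph{Step 2: this vector is feasible.} The variables $|f(\x_k)-f^\star(\x_k)|^2$ are
independent, lie in $[0,4B^2]$, and have mean at most $9\epsilon^2$. By Chernoff's
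inequality, $\|f-f^\star\|_m\leq6\epsilon$ except with probability
$\exp(-9m\epsilon^2/(4B^2))\leq\delta$. On this event,
\[
\|\A\bc^\star-\y\|\leq(6\epsilon+E)\sqrt m\leq\eta\sqrt m .
\]
Every solution of the basis pursuit problem therefore satisfies
\[
\|\bc^\sharp\|_1\leq B,\qquad\|f-f^\sharp\|_m\leq\eta+E .
\]

\emph{Step 3: from the samples to $\mu$.} Apply Lemma~\ref{lem:sampling} with
$s=(2B/\epsilon)^2$ to
\[
\mathbf Z=\big(f(\x),e^{i\langle\x,\w_1\rangle},\dots,e^{i\langle\x,\w_N\rangle}\big).
\]
By Condition 3, its conclusion holds with probability at least $1-\delta$. If
$\|f-f^\sharp\|_\mu\leq\epsilon$, the claimed bound already holds. Otherwise,
$(f-f^\sharp)/\|f-f^\sharp\|_\mu$ has unit norm and is a combination of the entries
of $\mathbf Z$. Its coefficients have $\ell_1$-norm at most
$(1+B)/\epsilon\leq\sqrt s$. The lemma then gives
\[
\|f-f^\sharp\|_\mu\leq2\|f-f^\sharp\|_m\leq2(\eta+E).\qedhere
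\]
\end{proof}

\end{document}
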